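\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\title{Fourth Order Adaptive Thermostats for Noisy Gradients\\ at Finite Friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sampling of a Gibbs distribution when the force is observed with noise of unknown law. Leimkuhler and Shang showed formally that a splitting of the adaptive Langevin thermostat is fourth order accurate for configurational averages, provided that the gradient is exact and the friction and thermal mass tend to infinity. We construct an integrator for the same thermostat, with the same number of force evaluations per unit time, which needs none of these conditions. Its stationary bias is proved to be of fourth order with noisy gradients, at every friction and thermal mass, in every dimension, and for functions of both positions and momenta. With additional thermostat variables the result extends to non-Gaussian and position-dependent noise whose second, third and fourth cumulants lie in a prescribed finite-dimensional space. This condition is also necessary for the method to have order four.
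\end{abstract}

\section{Introduction}

In multiscale simulation and in Bayesian computation with large datasets, the force that drives a sampler is often known only through an unbiased random estimate. The error in the estimate heats the system and distorts its stationary distribution. Adaptive thermostats remove the excess heat by feedback, without being told its amount. This article concerns the order of accuracy that can be reached in this way.

\subsection{Thermostats}

Let $U$ be a potential on $\Omega=\R^d$ or $\Omega=\mathbb{T}^d$, and let $F=-\nabla U$. Masses and temperature are set to one. The adaptive Langevin (Ad-Langevin) thermostat of Jones and Leimkuhler~\cite{JL}, introduced in machine learning by Ding et al.~\cite{Ding}, is
\begin{equation}\label{adl}
\dd q=p\,\dd t,\qquad
\dd p=F(q)\,\dd t-(\gamma+\xi)p\,\dd t+\sqrt{2\gamma}\,\dd W_t,\qquad
\dd\xi=\mu^{-1}(|p|^2-d)\,\dd t ,
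\end{equation}
with friction $\gamma>0$ and thermal mass $\mu>0$. An additional isotropic white noise in the force shifts the mean of $\xi$ and leaves the law of $(q,p)$ unchanged. Exponential convergence to equilibrium was proved in~\cite{Herzog,LSS}.

Leimkuhler and Shang~\cite{LS} proposed the BADODAB splitting of~\eqref{adl}, which uses one force evaluation per step of length $h$. For an exact gradient, $d=1$ and $\gamma=\mu=1/\varepsilon$, they derived by a formal expansion the bias
\begin{equation}\label{super}
O(\varepsilon h^2+h^4)
\end{equation}
for functions of $q$. This carries over to~\eqref{adl} the superconvergence of the BAOAB scheme for Langevin dynamics~\cite{LM,LMS}. The estimate does not cover noisy forces, and at fixed parameters it gives order two. Moreover, in the limit of large friction a step of BAOAB advances the underlying Brownian dynamics by only $h^2/2$. Thus $h^4$ is then of second order in the work needed to explore the distribution.

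\subsection{Noisy Gradients}

Let $\cP$ be the algebra of smooth functions $f$ for which there is an $N$ with $|\partial^\nu f(x)|\le C_\nu(1+|x|)^N$ for all multi-indices $\nu$. We make the following assumptions.
\begin{itemize}
\item[(A1)] $U\in\cP$, $U\ge0$, and the measure $e^{-U}\dd q$ satisfies a Poincar\'e inequality. If $\Omega=\R^d$, then $U(q)\ge c|q|-C$ with $c>0$.
\item[(A2)] A force evaluation at $q$ returns a random vector $\tilde F(q)$, drawn afresh at each call, with mean $F(q)$. Each moment of $\tilde F(q)$ is bounded by a polynomial in $|q|$. The cumulant tensors $\kappa_2(q),\kappa_3(q),\kappa_4(q)$ have entries in $\cP$.
\end{itemize}
On the torus, (A1) holds for every smooth $U\geq0$. By the relation between moments and cumulants, the Taylor expansion in $h$ of $\E f(q,p+h\tilde F(q))$ agrees through order $h^4$ with that of $e^{hZ}f$, where
\begin{equation}\label{Z}
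Z=F\cdot\nabla_p+\sum_{k=2}^4\frac{h^{k-1}}{k!}\,\kappa_k:\nabla_p^k
\end{equation}
and the colon denotes full contraction. The cumulant $\kappa_k$ is therefore a potential source of bias of order $h^{k-1}$. The noise model of~\cite{LS} is Gaussian, with $\kappa_2=\sigma^2I$ for an unknown $\sigma$ and $\kappa_3=\kappa_4=0$.

\subsection{Sampling Methods for Noisy Gradients}

Stochastic gradient Langevin dynamics~\cite{WT} has first order bias. Second order splittings of thermostats are studied in~\cite{CDC,LSS,WS}. Sekkat and Stoltz~\cite{SS} quantified the first order bias caused by a nonconstant covariance and reduced it with a friction expanded in basis functions. Second order has also been reached with a known covariance~\cite{MW} and with symmetric sweeps through a finite sum~\cite{PWCL}. Most recently, Ye, Wang, Lin and Kong~\cite{Ye} proved second order for general noise, using a covariance estimated from each batch. Their mean square error is $O(h^4+T^{-1})$ at simulation time $T$. With exact gradients, higher order follows by composing a high order deterministic integrator with an Ornstein--Uhlenbeck step~\cite{BO,AVZ}, but minibatch noise in general destroys this gain~\cite{Franzese}. Extrapolation over several runs~\cite{Durmus} and piecewise deterministic samplers based on bounds for the force~\cite{BFR} are different approaches, which we do not pursue.

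We give an explicit integrator, using one noisy force per time $h$, whose
\[
\text{stationary bias is }O(h^4)\quad\text{and whose mean square error is }O(h^8+T^{-1}),
\]
for all fixed $\gamma,\mu>0$ (Theorem~\ref{main}). A root mean square error $\epsilon$ thus costs $O(\epsilon^{-9/4})$ force evaluations, compared with $O(\epsilon^{-5/2})$ for second order methods. For the noise model of~\cite{LS}, the method is a discretization of~\eqref{adl} itself. Other noise laws are treated by further thermostat variables, which absorb the three cumulants in~\eqref{Z}. To our knowledge, this is the first thermostat integrator proved to be of order higher than two with noisy gradients.

The construction draws on known ideas. Thermostats for higher moments were introduced to improve ergodicity~\cite{KBB,HH}, and position-dependent controls come from~\cite{SS}. Fourth order splittings with a double commutator correction, and the realization of that correction by displacing the point of force evaluation, go back to~\cite{Chin,WHT}. What we add is the absorption of non-Gaussian cumulants, a form of the correction that remains valid under noise, and the analysis.

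Section~\ref{s:dyn} introduces the dynamics and studies its Poisson equation. Section~\ref{s:num} presents the integrator and proves the error estimates. Examples are given in Section~\ref{s:ex}, and Section~\ref{s:con} concludes.

\section{Adaptive Thermostats for General Noise}\label{s:dyn}

\subsection{The Hermite Thermostat}

Let $\He_k(p)=(-1)^ke^{|p|^2/2}\nabla^ke^{-|p|^2/2}$ be the Hermite tensors. We choose control functions as follows.
\begin{itemize}
\item[(A3)] The functions $g_j(q,p)=E_j(q):\He_{k_j}(p)$, $1\le j\le J$, are linearly independent, and $k_j\in\{2,3,4\}$. The entries of the tensors $E_j$ are polynomials if $\Omega=\R^d$, and are real analytic if $\Omega=\mathbb T^d$.
\end{itemize}
Write $\cG$ for their span and $v_j=\nabla_pg_j/k_j$. The dynamics for $z=(q,p,\xi)\in\Omega\times\R^d\times\R^J$ is
\begin{equation}\label{sde}
\dd q=p\,\dd t,\qquad
\dd p=\Big(F-\gamma p-\sum_j\xi_jv_j\Big)\dd t+\sqrt{2\gamma}\,\dd W_t,\qquad
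\dd\xi_j=\mu^{-1}g_j\,\dd t .
\end{equation}
The single control $g_1=|p|^2-d$ gives~\eqref{adl}. We identify vector fields with first order operators and set
\begin{gather*}
A=p\cdot\nabla_q,\qquad B=F\cdot\nabla_p,\qquad
D=\sum_j\big(-\xi_jv_j\cdot\nabla_p+\mu^{-1}g_j\partial_{\xi_j}\big),\\
L_O=-p\cdot\nabla_p+\Delta_p,\qquad X=A+D,\qquad M=X+B .
\end{gather*}
The generator of~\eqref{sde} is $L=M+\gamma L_O$. The field $X$ does not involve the force.

Let $H=U+|p|^2/2+\mu|\xi|^2/2$, and let $\rho\propto e^{-H}$ be the corresponding probability measure. We write $\rho(f)$ for averages and $\|\cdot\|_\ell$ for the norm of $L^\ell(\rho)$. For $0\le\theta<1/2$, let $\cA_\theta$ be the space of smooth functions such that
\[
|\partial^\nu f|\le C_{\nu,\epsilon}\,e^{(\theta+\epsilon)H}\qquad\text{for all }\nu\text{ and all }\epsilon>0 .
\]
By (A1), $\cP\subset\cA_0$, and $\cA_\theta\subset L^\ell(\rho)$ whenever $\ell\theta<1$. Differential operators with coefficients in $\cP$ preserve $\cA_\theta$.

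The noise enters through the functions $\eta_k=\kappa_k:\He_k/k!$. Decompose them in $L^2(\rho)$ as
\[
\eta_k=\sum_j\xi_j^{(k)}g_j+\eta_k^\perp,\qquad \eta_k^\perp\perp\cG,\qquad k=2,3,4 .
\]

\begin{proposition}\label{shift}
Let $\rho_h$ be the translate of $\rho$ under which $\xi$ has mean $\bar\xi=\sum_{k=2}^4h^{k-1}\xi^{(k)}$. For $f\in\cA_0$,
\[
\rho_h(L_Of)=0,\qquad
\rho_h\big((X+Z)f\big)=\sum_{k=2}^4h^{k-1}\rho_h(\eta_k^\perp f).
\]
\end{proposition}

\begin{proof}
Both $L_Of$ and $(A+B)f$ have mean zero. Since $L_Og_j=-k_jg_j$, we have $p\cdot v_j-\mathrm{div}_p\,v_j=g_j$. Integration by parts gives
\[
\rho_h(Df)=\sum_j\rho_h\big([-\xi_j+(\xi_j-\bar\xi_j)]g_jf\big)=-\sum_j\bar\xi_j\,\rho_h(g_jf).
\]
It also gives $\rho_h(\kappa_k:\nabla_p^kf)=k!\,\rho_h(\eta_kf)$. Add these identities.
\end{proof}

Three features of this calculation will be used.
\begin{enumerate}
\item[(i)] If all $\eta_k$ belong to $\cG$, the noise only moves the mean of $\xi$. The coefficients $\xi^{(k)}$ do not appear in the dynamics and need not be known.
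\item[(ii)] The measures $\rho_h$ and $\rho$ have the same marginal in $(q,p)$.
\item[(iii)] In $L^2(\rho)$, $M$ is antisymmetric and $L_O=-\nabla_p^*\nabla_p$. Hence the formal adjoint of $L$ is $L^*=-M+\gamma L_O$.
\end{enumerate}

\subsection{Hypoellipticity}

Put $K=\partial_t-L=X_0-\gamma\Delta_p$, where $X_0=\partial_t-M+\gamma p\cdot\nabla_p$. Let $\cM$ be the $\cP$-module generated by the fields $\partial_{p_r}$ and by all iterated commutators, of length at least two, of $X_0$ and the $\partial_{p_r}$. It is closed under commutators.

\begin{lemma}\label{brackets}
Every $\partial_{q_r}$ and every $\partial_{\xi_j}$ belongs to $\cM$.
\end{lemma}

\begin{proof}
Expand $g=(g_1,\dots,g_J)$ in products of one-dimensional Hermite polynomials:
\[
g=\sum_{2\le|\nu|\le4}e_\nu(q)\He_\nu(p),\qquad e_\nu(q)\in\R^J .
\]
Commuting $X_0$ repeatedly with the $\partial_{p_r}$ shows that $\partial_p^\nu g\cdot\nabla_\xi\in\cM$ for $|\nu|\ge2$. Descending induction on $|\nu|$ gives $e_\nu\cdot\nabla_\xi\in\cM$ for all $\nu$. The commutator $[\partial_{p_r},X_0]$ then gives $\partial_{q_r}\in\cM$. Hence $\partial_q^\beta e_\nu\cdot\nabla_\xi\in\cM$ for all $\beta$.

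If $\Omega=\R^d$, Taylor's formula expresses each constant vector $e_\nu(q_0)$ as a combination of the $\partial^\beta e_\nu(q)$ with polynomial coefficients. These constant vectors span $\R^J$, because the $g_j$ are independent. If $\Omega=\mathbb T^d$, analyticity and independence imply that the vectors $\partial^\beta e_\nu(q)$ span $\R^J$ at each $q$. By compactness finitely many of them suffice for all $q$. Inverting the sum of their outer products expresses each constant vector as a combination of them with smooth coefficients.
\end{proof}

By H\"ormander's theorem~\cite{Hormander}, $K$ is hypoelliptic. We need the following quantitative version, due to Eckmann and Hairer~\cite[Theorem~3.1]{EH}. Consider an operator $K=\sum_iX_i^TX_i+X_0$ on $\R^n$, where the vector fields have coefficients in $\cP$ and $X_i^T$ is the Lebesgue adjoint. Suppose that a finite family $\{Y_l\}$, taken from $X_0$, the $X_i$ and their iterated commutators, satisfies $|v|^2\le C(1+|x|)^N\sum_l\langle Y_l(x),v\rangle^2$ for all $x$ and $v$. Then there are $s>0$, $N'$ and $C'$ such that
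\begin{equation}\label{EH}
\|u\|_{H^s}\le C'(1+|x|)^{N'}\|u\|_{L^2}+\|Ku\|_{L^2}
\end{equation}
for every smooth $u$ supported in the unit cube around $x$. Lemma~\ref{brackets} verifies the hypothesis for our operator, lifted periodically in the case of the torus.

\begin{lemma}\label{local}
For each $\nu$ there are $m,N,C$ with the following property. Let $\mathcal B$ be a ball of radius $\delta\le1/2$ around $(t,z)$. If $f$ is smooth and $Ku=f$ on $\mathcal B$, then
\[
|\partial^\nu u(t,z)|\le C\big((1+|z|)/\delta\big)^N\big(\|u\|_{L^2(\mathcal B)}+\|f\|_{H^m(\mathcal B)}\big).
\]
\end{lemma}

\begin{proof}
By translation invariance take $t=0$. Let $\Phi(\delta')$ be the $H^m$ norm of $u$ on the concentric ball of radius $\delta'$. For $\delta_1<\delta_2<\delta$, let $R$ denote any bound of the form $C((1+|z|)/(\delta_2-\delta_1))^N$. Let $\chi$ be a cutoff equal to one on the ball of radius $\delta_1$ and supported in the ball of radius $(\delta_1+\delta_2)/2$.

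The second order part of $K$ has constant coefficients, so $[K,\partial^\beta]$ has order at most $|\beta|$. For $|\beta|\le m$, multiply the equation for $\partial^\beta u$ by $\partial^\beta u$ times the square of a slightly larger cutoff, and integrate by parts. This gives
\[
\|\nabla_p\partial^\beta u\|_{L^2(\mathrm{supp}\,\chi)}\le R\big(\Phi(\delta_2)+\|f\|_{H^m}\big).
\]
Now $K(\chi u)=\chi f+(K\chi)u-2\gamma\nabla_p\chi\cdot\nabla_pu$. Applying~\eqref{EH} to each $\partial^\beta(\chi u)$, we obtain $\|\chi u\|_{H^{m+s}}\le R(\Phi(\delta_2)+\|f\|_{H^m})$. The interpolation inequality $\|\cdot\|_{H^m}\le\epsilon\|\cdot\|_{H^{m+s}}+C\epsilon^{-m/s}\|\cdot\|_{L^2}$, with $\epsilon=1/(2R)$, yields
\[
\Phi(\delta_1)\le\tfrac12\Phi(\delta_2)+R\big(\|u\|_{L^2(\mathcal B)}+\|f\|_{H^m(\mathcal B)}\big).
\]
Iterate along the radii $\delta(1/2-\lambda^i/4)$, $i\geq0$, with $\lambda<1$ and $\lambda^N>1/2$. This bounds $\Phi(\delta/4)$, and Sobolev embedding completes the proof.
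\end{proof}

We will always take $\delta=c(1+|z|)^{-N_0}$, with $c$ and $N_0$ chosen so that $H$ varies by at most one on $\mathcal B$. Then, for $\ell\ge2$, the $L^2$ norm of a function of $z$ on $\mathcal B$ is at most $Ce^{H(z)/\ell}$ times its $L^\ell(\rho)$ norm.

\subsection{Ergodicity and the Poisson Equation}

The drift in~\eqref{sde} is superlinear, so we first construct the semigroup. We have $M=\rho^{-1}\sum_{i,l}\partial_i(\rho\,\Theta^{il})\partial_l$, where $\Theta$ is the antisymmetric matrix with $\Theta^{q_rp_r}=1$, $\Theta^{\xi_jp_r}=v_j^r/\mu$, and all entries not determined by these equal to zero. Replace $\Theta$ by $\chi(H-n)\Theta$, where $\chi$ is smooth, equals one on $(-\infty,0]$ and vanishes on $[1,\infty)$. The resulting field $M_n$ has compact support, preserves $\rho$, equals $M$ on $\{H\le n\}$, and is bounded by a polynomial independent of $n$.

The diffusion with generator $M_n+\gamma L_O$ has Lipschitz coefficients and leaves $\rho$ invariant. Started from $\rho$, it satisfies $\E\sup_{t\le T}H\le C_T$, by It\^o's formula and Doob's inequality. It therefore leaves $\{H\le n\}$ before time $T$ with probability at most $C_T/n$. Letting $n\to\infty$, we conclude that~\eqref{sde} does not explode for almost every starting point, and that it preserves $\rho$. Its Markov semigroup $T_t$ is a contraction on each $L^\ell(\rho)$. Passing to the limit in the weak form of the backward equation shows that $T_tf$ is a distributional solution of $Ku=0$ with initial value $f$. Lemma~\ref{local} now gives, for $t\ge1$ and $2\le\ell\le\infty$,
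\begin{equation}\label{smooth}
\big|\partial_{t,z}^\nu\big(T_tf-\rho(f)\big)(z)\big|\le C(1+|z|)^Ne^{H(z)/\ell}\,\|T_{t/2}f-\rho(f)\|_\ell .
\end{equation}

The next proof uses the idea of Desvillettes and Villani~\cite{DV} of trading uniform smoothness for decay.

\begin{lemma}\label{decay}
For $2\le\ell<\ell'<\infty$ and every $k$,
\[
\|T_tf-\rho(f)\|_\ell\le C(1+t)^{-k}\|f\|_{\ell'} .
\]
\end{lemma}

\begin{proof}
First let $|f|\le1$ and $u_t=T_tf-\rho(f)$. By~\eqref{smooth}, each derivative of $u$ is bounded by a polynomial in $|z|$, uniformly in $f$ and in $t\ge1$. Fix an integer $n\geq1$, put $e_n=\|u_n\|_2^2\le1$, and let $\|\cdot\|$ be the norm of $L^2([n,n+1]\times\rho)$. Then
\[
e_n-e_{n+1}=2\gamma\|\nabla_pu\|^2 .
\]

In the algebra of differential operators in $(t,z)$ with coefficients in $\cP$, consider the left ideal generated by $K$ and the $\partial_{p_r}$. It contains $X_0$ and is closed under commutators, so it contains $\cM$. By Lemma~\ref{brackets} and $Ku=0$, each component of $\nabla_zu$ has the form $\sum_rQ_r\partial_{p_r}u$ with fixed operators $Q_r$ in this algebra.

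Let $w$ be any derivative of $u$, and let $Q$ be an operator in the algebra. We claim that $\|Qw\|\le C_\epsilon\|w\|^{1-\epsilon}$ for every $\epsilon\in(0,1)$. If $Q$ involves only $z$, put $S=Q^*Q$ and iterate
\[
\|Qw\|^2\le\|w\|\,\|Sw\|,\qquad\|S^iw\|^2\le\|w\|\,\|S^{2i}w\|,
\]
noting that each $\|S^iw\|$ is bounded. For time derivatives use the interpolation inequality $\|\partial_t^iw\|\le C\|w\|^{1-i/m}(\|w\|+\|\partial_t^mw\|)^{i/m}$ with $m$ large. Combining the two cases proves the claim.

The measure $\rho$ satisfies a Poincar\'e inequality, being a product of measures that do. Hence, for every $\epsilon>0$,
\[
e_{n+1}\le\|u\|^2\le C\|\nabla_zu\|^2\le C_\epsilon(e_n-e_{n+1})^{1/(1+\epsilon)} .
\]
Treating separately the cases $e_{n+1}\le e_n/2$ and $e_{n+1}>e_n/2$, we find $e_{n+1}^{-\epsilon}-e_n^{-\epsilon}\ge c_\epsilon>0$, unless $e_{n+1}=0$. Thus $e_n\le C_\epsilon n^{-1/\epsilon}$.

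The operator $f\mapsto T_tf-\rho(f)$ therefore decays faster than any power of $t$ as a map from $L^\infty$ to $L^2$. Its norm on each $L^m(\rho)$ is at most $2$. Apply the Riesz--Thorin theorem with parameter $\vartheta=2(1/\ell-1/\ell')$ and $m=(1-\vartheta)\ell'\ge2$.
\end{proof}

\begin{proposition}\label{poisson}
(a) If $f\in\cA_\theta$ with $0\le\theta<1/2$, then $L\psi=f-\rho(f)$ has a solution $\psi\in\cA_\theta$ with $\rho(\psi)=0$. The same holds for $L^*$.

(b) Let $W=e^{H/3}$. There is $V\in\cA_{1/3}$ such that $V\ge W^{1/2}$ and $LV\le C-W/2$.
\end{proposition}

\begin{proof}
(a) By Lemma~\ref{decay}, the integral $\psi=-\int_0^\infty(T_tf-\rho(f))\,\dd t$ converges in $L^\ell(\rho)$ for every finite $\ell\ge2$ with $\ell\theta<1$. It has mean zero and solves the equation in distributions. Lemma~\ref{local}, applied to this function independent of $t$, gives
\[
|\partial^\nu\psi|\le C(1+|z|)^N\big(e^{H/\ell}+e^{(\theta+\epsilon)H}\big).
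\]
Letting $1/\ell$ decrease to $\theta$ shows that $\psi\in\cA_\theta$. None of the preceding arguments depends on the sign of $M$, so they also apply to $L^*$.

(b) Let $V_0=\int_0^\infty(T_tW-\rho(W))\,\dd t$. By (a), $V_0\in\cA_{1/3}$ and $LV_0=\rho(W)-W$. Split the integral at $T\geq1$. On the first part use $T_tW\ge0$. On the second use~\eqref{smooth} and Lemma~\ref{decay} with $\ell=2$. This gives
\[
V_0\ge-\rho(W)T-Ce^HT^{-6}
\]
almost everywhere, and hence everywhere by continuity. At a given point choose $T=e^{H/6}$, which yields $V_0\ge-C_1W^{1/2}$. Finally, $|LW^{1/2}|$ is at most a polynomial times $W^{1/2}$, so $V=V_0+(C_1+1)W^{1/2}$ has the required properties.
\end{proof}

\section{A Numerical Method for Adaptive Thermostats}\label{s:num}

A noisy kick of length $ch$ multiplies the contribution of $\kappa_k$ by $c^k$. Kicks of different lengths therefore correspond to different generators. We give all kicks the same length $h$ and place them at the nodes of the three-point Chebyshev quadrature rule, which has equal weights. Set
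\[
b=\frac{3\sqrt2}{4},\qquad a=\frac32-b,\qquad\alpha=\frac92-4b .
\]
Let $\Psi_t$ be one step of length $t$ of the classical fourth order Runge--Kutta method for $\dot z=X(z)$. It requires no force evaluation. A vector in $\R^d$ that is added to $z$ is understood to be added to $p$. Subscripts $r,s,l$ on $D$ denote derivatives of its coefficients with respect to $p_r,p_s,p_l$. These indices are summed when repeated, and $X'$ is the Jacobian matrix of $X$.

One cycle starts from $z$, advances the time by $3h$, and uses three forces:
\begin{equation}\label{scheme}
\begin{aligned}
z_1&=\Psi_{ah}(z),& G_1&=\tilde F(q_1),\\
z_2&=\Psi_{bh}(z_1+hG_1),& G_2&=\tilde F(q_2+\alpha h^2G_1),\\
z_3&=\Psi_{bh}(z_2+hG_2),& G_3&=\tilde F\big(q_3+\alpha h^2(G_2-G_1)\big),\\
z_4&=\Psi_{ah}(z_3+hG_3),& w&=-\tfrac{\alpha}{2}h^3G_1^rG_3^s\,D_{rs}\big(z_2+\tfrac h2G_2\big),\\
z_5&=z_4+w+\tfrac{3h}{2}X'(z)w,&
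\tilde z&=\big(q_5,\ e^{-3\gamma h}p_5+\sqrt{1-e^{-6\gamma h}}\,\mathbf R,\ \xi_5\big).
\end{aligned}
\end{equation}
Here $\mathbf R$ is an independent standard normal vector. The corrections involving $\alpha$ never multiply a noisy force by itself, and this is why they have the right expectation.

We add two safeguards, in the spirit of~\cite{MT}. First, a force with $|G_i|>h^{-1/2}$ is replaced by zero. Second, we fix a point $z_*$, a number $\Lambda\geq36$, and compact sets $\cK_h$ with
\[
\{H\le36\log(1/h)\}\subset\cK_h\subset\{H\le\Lambda\log(1/h)\}.
\]
The new state is $\tilde z$ if $\tilde z\in\cK_h$, and is $z_*$ otherwise. On the torus one may take $\cK_h=\{|p|^2+\mu|\xi|^2\le72\log(1/h)\}$. If $U$ is comparable to $|q|^\beta$ at infinity in $\R^d$, one adds the condition $|q|^\beta\le C\log(1/h)$ with $C$ large. The potential itself need not be evaluated.

We denote the resulting chain on $\cK_h$ by $z^{(n)}$ and its transition operator by $P$. We also write $\tilde Pf(z)=\E f(\tilde z)$. Throughout, $h$ is sufficiently small, and constants do not depend on $h$.

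\subsection{Order of Consistency}

Define differential operators $L_1,L_2,L_3$, with coefficients in $\cP$, by the formal expansion
\begin{equation}\label{formal}
e^{3h(X+Z)}e^{3h\gamma L_O}=I+3hL^h+O(h^5),\qquad L^h=L+hL_1+h^2L_2+h^3L_3 .
\end{equation}

\begin{proposition}\label{cycle}
For $f\in\cA_\theta$, $\epsilon>0$ and $z\in\cK_h$,
\[
|\tilde Pf-f-3hL^hf|(z)\le Ch^5e^{(\theta+\epsilon)H(z)} .
\]
\end{proposition}

\begin{proof}
\emph{Reduction to formal series.} On $\cK_h$ we have $|z|\le C\log(1/h)$. Since $|G_i|\le h^{-1/2}$, all points used before the last substep are within $h^{1/3}$ of $z$. At such points $H$ differs from $H(z)$ by at most one.

Expand $f(z_5)$ in $h$ with the $G_i$ fixed. The coefficient of $h^n$ is a polynomial of degree at most $n$ in the $G_i$. The remainder after $h^4$ is at most $h^5e^{(\theta+\epsilon/2)H(z)}$ times a polynomial in $|z|$ and the $|G_i|$. Now average successively over $G_3,G_2,G_1$, expanding their conditional moments about $q$. Only moments of order at most four enter the retained terms, and these belong to $\cP$. By (A2), the remainders satisfy the asserted bound. Also by (A2), truncating the forces changes their moments by less than any power of $h$.

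For the last substep, $|cp+\sqrt{1-c^2}\,\mathbf R|^2\le|p|^2+|\mathbf R|^2$ when $0\le c\le1$. Thus
\begin{equation}\label{OU}
e^{tL_O}e^{\lambda H}\le C_\lambda e^{\lambda H}\qquad(t\ge0,\ 0\le\lambda<1).
\end{equation}
Dynkin's formula then justifies the expansion of $e^{3h\gamma L_O}f$, with a remainder of the same form. It remains to prove the identity of formal series
\[
\E f(z_5)=e^{3h(X+Z)}f+O(h^5).
\]
In operator products, earlier substeps stand on the left. For an operator $Q$ we write $Q^\sharp=Q+\frac{3h}{2}(MQ+QM)$.

\emph{The uncorrected product.} With $\alpha$ replaced by zero in~\eqref{scheme}, the map $z\mapsto z_4$ has, up to $O(h^5)$, the operator
\[
\Pi=e^{ahX}e^{hZ}e^{bhX}e^{hZ}e^{bhX}e^{hZ}e^{ahX}
=e^{3hX/2}\,e^{hZ(-b)}e^{hZ(0)}e^{hZ(b)}\,e^{3hX/2},
\]
where $Z(s)=e^{shX}Ze^{-shX}$. The operator $e^{3h(X+Z)}$ has the same form, with the three middle factors replaced by the ordered exponential of $hZ(s)$ over $[-3/2,3/2]$.

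Regard $X$ and $Z$ as fixed symbols. By symmetry, the logarithms of both middle parts are odd in $h$. The Baker--Campbell--Hausdorff and Magnus expansions show that they differ by
\[
\frac{h^3}{2}\Big(2b^2-\frac94\Big)[X,[X,Z]]+\frac{h^3}{2}\Big(4b-\frac92\Big)[Z,[X,Z]]+O(h^5).
\]
Here $2b^2$ and $4b$ are the sums $\sum_is_i^2$ and $\sum_{i<j}(s_j-s_i)$ over the nodes $-b,0,b$, and $9/4$ and $9/2$ are the corresponding integrals. Since $2b^2=9/4$,
\begin{equation}\label{defect}
\Pi=e^{3h(X+Z)}+\tfrac\alpha2h^3\big([Z,[Z,A]]+[Z,[Z,D]]\big)^\sharp+O(h^5).
\end{equation}

\emph{The displaced forces.} View $Z$ as a polynomial $Z(q,y)$ in $y=\nabla_p$. Put $Y^s=\partial Z/\partial y_s$ and $Z_s'=\partial Z/\partial q_s$. The operators $Z$, $Y^s$ and $Z_s'$ commute with one another. Since $[Z,p_s]=Y^s$ and $[Z,\partial_{q_s}]=-Z'_s$, we have
\[
[Z,A]=Y^s\partial_{q_s}-p_sZ_s',\qquad[Z,[Z,A]]=-2Y^sZ_s' .
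\]

The $i$th force is evaluated with the displacement $h^2\sum_{j<i}\alpha_{ij}G_j$, where $\alpha_{21}=\alpha_{32}=\alpha$ and $\alpha_{31}=-\alpha$. Up to $O(h^5)$, this multiplies the operator of the $i$th kick by $I+h^3\sum_j\alpha_{ij}G_j^sZ_s'$. The factor $G_j^s$ is averaged together with the $j$th kick, according to
\[
\E\big[\tilde F^se^{h\tilde F\cdot y}\big]=Y^se^{hZ}+O(h^4).
\]
Interactions between two displacements are $O(h^5)$. Hence the displacements add to $\Pi$ the sum over $j<i$ of $h^3\alpha_{ij}$ times the product $\Pi$ with $Y^s$ inserted at kick $j$ and $Z_s'$ inserted at kick $i$.

Moving an inserted operator $Q$ from the middle of kick $i$ to the middle of kick $2$ replaces it by $Q+(i-2)h[bX+Z,Q]+O(h^2)$. The coefficients satisfy
\[
\sum\alpha_{ij}=\alpha,\qquad\sum(i-2)\alpha_{ij}=0,\qquad\sum(j-2)\alpha_{ij}=0 .
\]
Each half of $\Pi$ equals $I+\frac{3h}{2}M+O(h^2)$. The displacements therefore contribute $\alpha h^3(Y^sZ_s')^\sharp+O(h^5)$, which cancels the term containing $A$ in~\eqref{defect}.

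\emph{The last correction.} The field $D$ has no $q$ component. Hence $[B,D]=F^sD_s$, and
\[
[\tfrac12\kappa_2:\nabla_p^2,\,D_s]=\kappa_2^{rl}\big(D_{rs}\partial_{p_l}+\tfrac12D_{rsl}\big).
\]
As $B$ commutes with $\kappa_2:\nabla_p^2$, it follows that $[Z,[Z,D]]=Q_0+hQ_1+O(h^2)$, where
\[
Q_0=F^rF^sD_{rs},\qquad Q_1=\kappa_2^{rl}F^s\big(D_{rsl}+2D_{rs}\partial_{p_l}\big).
\]

On the other hand, Taylor expansion about $z$ gives $f(z_5)-f(z_4)=-\frac\alpha2h^3\,\Xi+O(h^5)$, with
\begin{align*}
\Xi=G_1^rG_3^s\Big\{D_{rs}f
&+h\Big[D_{rs}'\big(\tfrac32X+G_1+\tfrac12G_2\big)+\tfrac32X'D_{rs}\Big]\cdot\nabla f\\
&+h\,\nabla^2f\big[D_{rs},\,3X+G_1+G_2+G_3\big]\Big\}.
\end{align*}
The forces $G_1$ and $G_3$ are evaluated at $q+ahp+O(h^2)$ and $q+(3-a)hp+O(h^2)$, respectively. The part of $\E[G_1^rG_3^s]$ that is symmetric in $r,s$ is therefore $F^rF^s+\frac{3h}{2}A(F^rF^s)+O(h^2)$. Moreover,
\[
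\E[G_1^rG_3^sG_i^l]=F^rF^sF^l+\delta_{i1}\kappa_2^{rl}F^s+\delta_{i3}\kappa_2^{sl}F^r+O(h).
\]
Substitution yields
\[
\E\,\Xi=Q_0f+\tfrac{3h}{2}\big(Q_0'M+X'Q_0\big)\cdot\nabla f+3h\nabla^2f[Q_0,M]+hQ_1f+O(h^2).
\]
Since $Q_0$ has no $q$ component, $X'Q_0=M'Q_0$. The right side is thus $(Q_0+hQ_1)^\sharp f+O(h^2)$. The last correction cancels the term containing $D$ in~\eqref{defect}.
\end{proof}

\subsection{Fourth Order Convergence}

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $\gamma>0$ and $\mu>0$ be arbitrary. There is $h_0>0$ such that, for $0<h\le h_0$, the chain has a unique invariant probability measure $\pi_h$. Suppose in addition that
\begin{equation}\label{match}
\eta_2,\ \eta_3,\ \eta_4\in\cG .
\end{equation}
Then, for every $\phi=\phi(q,p)$ in $\cA_0$, there is a constant $C$, independent of $h$ and $n$, such that
\begin{equation}\label{bias}
|\pi_h(\phi)-\rho(\phi)|\le Ch^4 .
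\end{equation}
For the chain started at $z_*$ and $nh\ge1$, we also have
\begin{equation}\label{mse}
\E\bigg|\frac1n\sum_{i=0}^{n-1}\phi(z^{(i)})-\rho(\phi)\bigg|^2\le C\Big(h^8+\frac1{nh}\Big).
\end{equation}
\end{theorem}

\begin{proof}
We follow the Poisson equation approach of~\cite{TT,MST}. Condition~\eqref{match} is not used until the last step.

\emph{The safeguard.} By~\eqref{OU} and $H(z_5)\le H(z)+1$, we have $\E e^{H(\tilde z)/6}\le CW(z)^{1/2}$. A reset requires $H(\tilde z)>36\log(1/h)$. Hence
\[
\E\big[e^{H(\tilde z)/36}\mathbf 1_{\tilde z\notin\cK_h}\big]\le Ch^5W(z)^{1/2}.
\]
Together with Proposition~\ref{cycle}, this gives
\begin{equation}\label{onestep}
|Pf-f-3hL^hf|\le Ch^5W^{1/2}\quad\text{on }\cK_h,\qquad f\in\cA_0 .
\end{equation}

\emph{Moment bounds.} Take $V$ from Proposition~\ref{poisson}, and use Proposition~\ref{cycle} with $\epsilon=1/(2\Lambda)$. Since $e^{\epsilon H}\le h^{-1/2}$ on $\cK_h$, we obtain $\tilde PV\le V+3hLV+Ch^{3/2}W$. As $V\ge0$, the reset adds at most $Ch^5V(z_*)W^{1/2}$. For small $h$, therefore,
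\begin{equation}\label{drift}
PV\le V+Ch-hW\quad\text{on }\cK_h .
\end{equation}

For fixed $h$, the point $z_5$ stays in a bounded set, and the last substep adds a nondegenerate Gaussian to the momentum. The probability of moving to $z_*$ is thus bounded below, uniformly on $\cK_h$. Doeblin's theorem gives the existence and uniqueness of $\pi_h$. Integrating and iterating~\eqref{drift}, we find
\begin{equation}\label{moments}
\pi_h(W)\le C,\qquad
\E V(z^{(n)})+h\sum_{i<n}\E W(z^{(i)})\le C(1+nh).
\end{equation}

\emph{Correctors.} By Proposition~\ref{poisson}, we can choose successively $\psi_0,\dots,\psi_3\in\cA_0$ and constants $m_0=\rho(\phi),m_1,m_2,m_3$ such that
\[
L\psi_0=\phi-m_0,\qquad L\psi_i=-\sum_{j=1}^iL_j\psi_{i-j}-m_i\quad(i=1,2,3).
\]
Each $m_i$ is fixed by requiring the right side to have mean zero. Put $\psi=\sum_ih^i\psi_i$ and $m=\sum_ih^im_i$. Then
\begin{equation}\label{corr}
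L^h\psi=\phi-m+O(h^4),
\end{equation}
where the remainder is $h^4$ times a polynomial in $h$ with coefficients in $\cA_0$. By~\eqref{onestep},
\begin{equation}\label{disc}
|P\psi-\psi-3h(\phi-m)|\le Ch^5W^{1/2}.
\end{equation}
Integration against $\pi_h$ gives
\begin{equation}\label{pim}
\pi_h(\phi)=m+O(h^4).
\end{equation}

\emph{Time averages.} Summing~\eqref{disc} along the chain gives
\[
3h\sum_{i<n}\big(\phi(z^{(i)})-m\big)=\psi(z^{(n)})-\psi(z_*)-\sum_{i<n}\zeta_i+O\Big(h^5\sum_{i<n}W(z^{(i)})^{1/2}\Big),
\]
where $\zeta_i=\psi(z^{(i+1)})-P\psi(z^{(i)})$ are martingale differences. Applying~\eqref{onestep} to $\psi$ and $\psi^2$ shows that $P(\psi^2)-(P\psi)^2\le ChW$. Also $\psi^2\le CV$. Divide by $3nh$, square, and use~\eqref{moments} and the Cauchy--Schwarz inequality. This proves~\eqref{mse} with $m$ in place of $\rho(\phi)$.

\emph{Identification of $m$.} Write the left side of~\eqref{formal}, minus $I$, as
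\[
(e^{3h(X+Z)}-I)e^{3h\gamma L_O}+(e^{3h\gamma L_O}-I).
\]
This shows that $L^h=(X+Z)S+\gamma L_OS'+O(h^4)$, where $S$ and $S'$ are polynomials in $h$ with constant term $I$, whose coefficients are differential operators over $\cP$. Integrate~\eqref{corr} against $\rho_h$. The density $\dd\rho_h/\dd\rho$ equals $1+O(h)$ in $L^2(\rho)$, and $\rho_h(\phi)=\rho(\phi)$. Proposition~\ref{shift} therefore gives
\begin{equation}\label{m}
m-\rho(\phi)=-\sum_{k=2}^4h^{k-1}\rho_h\big(\eta_k^\perp\,S\psi\big)+O(h^4).
\end{equation}
Under~\eqref{match} the sum vanishes, and both estimates follow.
\end{proof}

Resets are used to obtain a stationary measure at fixed $h$, but their stationary probability is only $O(h^5)$ per cycle. The relaxation expressed by~\eqref{mse} comes from the dynamics.

\subsection{Necessity of the Matching Condition}

\begin{theorem}\label{sharp}
Assume (A1)--(A3). Suppose that~\eqref{match} fails, and let $k$ be the smallest index with $\eta_k\notin\cG$. For $\phi=\phi(q,p)$ in $\cA_0$, let $\psi_0$ be the solution of $L\psi_0=\phi-\rho(\phi)$ given by Proposition~\ref{poisson}. Then
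\[
\pi_h(\phi)-\rho(\phi)=-h^{k-1}\rho(\eta_k^\perp\psi_0)+O(h^k).
\]
The leading coefficient is nonzero for some smooth compactly supported $\phi(q,p)$.
\end{theorem}

\begin{proof}
The expansion follows from~\eqref{pim} and~\eqref{m}. The function $\eta_k^\perp$ contains only Hermite polynomials in $p$ of degree at least two. In particular it has mean zero, so there is $\omega\in\cA_0$ with $L^*\omega=\eta_k^\perp$ and $\rho(\omega)=0$. Then $\rho(\eta_k^\perp\psi_0)=\rho(\omega\phi)$.

Suppose that this vanishes for all smooth compactly supported $\phi(q,p)$. Then $\omega$ is orthogonal to all square integrable functions of $(q,p)$, and so
\[
0=\rho(\omega\,\eta_k^\perp)=\rho(\omega L^*\omega)=-\gamma\|\nabla_p\omega\|_2^2 .
\]
Thus $\omega$ does not depend on $p$, and
\[
\eta_k^\perp=-p\cdot\nabla_q\omega-\mu^{-1}\sum_jg_j\,\partial_{\xi_j}\omega .
\]
Comparing the Hermite components of degree one gives $\nabla_q\omega=0$. Fixing $\xi$, we conclude that $\eta_k^\perp\in\cG$. Hence $\eta_k^\perp=0$, a contradiction.
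\end{proof}

\section{Examples}\label{s:ex}

\subsection{Gaussian Force Errors}

For Gaussian noise of unknown covariance $\sigma^2I$, as in~\cite{LS}, condition~\eqref{match} holds with the single control $g_1=|p|^2-d$. The dynamics is~\eqref{adl}, and the last correction in~\eqref{scheme} reduces to
\[
\xi_5=\xi_4+w_\xi,\qquad p_5=p_4-\tfrac{3h}{2}w_\xi\,p,\qquad w_\xi=-\alpha h^3\mu^{-1}G_1\cdot G_3 .
\]
Apart from the force evaluations, a cycle costs $O(d)$ operations. Theorem~\ref{main} replaces~\eqref{super} by $O(h^4)$ for every $\sigma\geq0$ and all $\gamma,\mu>0$. An unknown constant covariance matrix is covered by the $d(d+1)/2$ controls $p_rp_s-\delta_{rs}$.

\subsection{Bayesian Inference}

Consider the posterior distribution of the mean of a one-dimensional normal sample, with known variance and a flat prior. Let the force be estimated from minibatches drawn with replacement. The noise does not depend on $q$, but it is not Gaussian. If the data have a nonzero third central moment, Theorem~\ref{sharp} shows that the control $p^2-1$ alone gives order exactly two. The three controls
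\[
p^2-1,\qquad p^3-3p,\qquad p^4-6p^2+3
\]
give order four for every dataset and every batch size. In dimension $d$, the Hermite polynomials of degrees two to four cover every additive noise with finite moments, whatever its law.

\subsection{Bayesian Regression}

Suppose that $U$ satisfies (A1) and is a finite sum of polynomials of degree at most $s+1$. Linear regression with a Gaussian prior is the case $s=1$. For minibatch forces, $\kappa_k(q)$ is a polynomial of degree at most $ks$. Condition~\eqref{match} then holds with controls that depend only on $d$ and $s$, and not on the data. Hence the method is of order four for this position-dependent, non-Gaussian noise. The number of controls grows quickly with $d$ and $s$.

\section{Conclusions}\label{s:con}

Fourth order accuracy of an adaptive thermostat does not require an exact gradient, infinite friction or infinite thermal mass. Kicks of equal length, combined with corrections built from distinct force evaluations, attain it at the force cost per unit time of BADODAB. The thermostat absorbs the noise to this order precisely when its controls contain the Hermite polynomials associated with the second, third and fourth cumulants.

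The result concerns the integrator~\eqref{scheme} and makes no new claim about BADODAB. Our constants depend on $d$, $\gamma$, $\mu$, the potential, the controls and the noise, and we have not tracked this dependence. When the covariance is not represented by the controls, the method has order one, and the covariance correction of~\cite{Ye} has the better order. We report no numerical experiments, so the range of stepsizes in which the higher order pays off remains to be determined.

\end{document}
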